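# On Exact Simulation of Return Distributions from a Black Box Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted return of a Markov decision process (MDP) is an infinite series, of which a simulated trajectory yields only a partial sum. We ask whether a random variable having *exactly* the return distribution can be generated from finitely many simulated transitions, when neither the transition probabilities nor the reward distributions are known. We show that this is possible, also for heavy-tailed rewards, given two a priori bounds. One bounds a reward moment growing faster than the logarithm, the other keeps some of the rewards away from singular distributions. Neither can be dropped.

For bounded rewards with bounded densities, and more generally, we give an exact sampler using $\mathrm O(H\log H)$ transitions in expectation, where $H=1/(1-\gamma)$. This order is optimal even if an error of $1/20$ in Kolmogorov–Smirnov distance is tolerated. If the moment bound admits unbounded rewards, every exact sampler has infinite expected cost.

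## 1 Introduction

Distributional reinforcement learning studies the law of the return $G=\sum_t\gamma^tR^{(t)}$ of an MDP, see Bellemare et al. (2023). For a fixed policy and general rewards, Gerstenberg, Neininger and Spiegel (2024) approximate this law when the transition probabilities are known and the reward distribution functions can be evaluated. They also give criteria for the return to have a density, and note that their density approximations can drive von Neumann's rejection method once a dominating density is available. Their Monte Carlo baseline needs only a simulator. However, it truncates the series and so samples from a different law.

In this paper we ask whether one can have both, that is, exact samples from a simulator alone. There are reasons to doubt it. Every reward that has not been simulated still affects $G$. Moreover, finitely many observations never rule out that the rewards are finitely supported, in which case $G$ may live on a Cantor set. Nevertheless the answer is positive under weak assumptions, which are stated in Section 2.

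After collecting two tools in Section 3, we construct in Section 4 a sampler that is exact for all MDPs obeying a given tail bound and a given non-singularity bound. Any moment growing faster than $\log|R|$ is admissible. Most rewards may be discrete or singular, and the sampler is not told which ones are not.

Section 5 treats the cost. For bounded rewards, and under a uniform version of the condition by which Gerstenberg et al. (2024) obtain bounded return densities, $\mathrm O(H\log H)$ simulated transitions suffice on average. A matching lower bound holds already for samplers with constant error. Hence, as a function of the horizon, exactness costs only a constant factor.

Section 6 shows that the assumptions are sharp. A moment bound permits exact sampling if and only if it is superlogarithmic. A rearrangement invariant class of reward densities permits it if and only if the class is uniformly non-singular.

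Earlier exact samplers for perpetuities and other distributional fixed-points use analytic knowledge of the model. This holds for the rejection algorithms of Devroye et al. (2000) and Devroye and Neininger (2002). It also holds for the algorithms of Fill and Huber (2010), Blanchet and Sigman (2011), Devroye and James (2011), Cloud and Huber (2017) and Dassios et al. (2019), which use the density of the reward or of a random discount factor. From a simulator alone, stationary laws can be sampled exactly for finite chains (Asmussen et al., 1992; Lovász and Winkler, 1995) and for chains that enter a given point with probability bounded below (Lee et al., 2014). The recursion $x\mapsto R+\gamma x$ is of neither kind. Glynn and Rhee (2014) treat contracting recursions, but obtain unbiased estimates of expectations rather than samples. To our knowledge, our results are new already for a single state, where they give exact draws from the stationary law of an AR(1) process with unknown innovation distribution.

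### 1.1 Notations

We write $\mathcal L(X)$ for the law of $X$, and $x\vee y$, $x\wedge y$ for maximum and minimum, with $x^+=x\vee0$. Inequalities between measures are meant setwise. The state space $\mathcal S$ has $d<\infty$ elements. Vectors in $\mathbb C^{\mathcal S}$ carry the maximum norm and matrices the induced row sum norm, so that $\|A\|^2\le d\sum_{s,\bar s}|A_{s\bar s}|^2$. The vector of ones is $\mathbf 1$. For $\gamma\in(0,1)$ let $H=1/(1-\gamma)$, and note that $H-1\le1/\log(1/\gamma)\le H$.

## 2 Simulators and exact samplers

An MDP with a fixed stationary policy generates states $S^{(t)}$ and rewards $R^{(t)}$, $t\ge0$. We write $\mathbb P_s$, $\mathbb E_s$, $\mathcal L_s$ when $S^{(0)}=s$. This process is determined by its *kernel*
$$P=[P_s:s\in\mathcal S],\qquad P_s=\mathcal L_s(R^{(0)},S^{(1)}),$$
and every family of probability measures on $\mathbb R\times\mathcal S$ is the kernel of some MDP. We always assume

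- **(A1)** $\mathbb E_s[\log(1\vee|R^{(0)}|)]<\infty$ for all $s$.

Then $G_n=\sum_{t<n}\gamma^tR^{(t)}$ converges almost surely to the return $G$, see Gerstenberg et al. (2023). Let $\eta^*_s=\mathcal L_s(G)$. The iterates of the distributional Bellman operator are
$$\mathcal T^{\circ n}_s\eta=\mathcal L_s(G_n+\gamma^nX_{S^{(n)}}),$$
where the $X_{\bar s}\sim\eta_{\bar s}$ are independent of the process. By the Markov property, $\mathcal T^{\circ n}\eta^*=\eta^*$.

**Definition 1.** A *call* at state $s$ returns a fresh sample of $P_s$. A *sampler* is a measurable randomised rule which receives a starting state and then, depending on the previous answers, either makes a call at a state of its choice or stops with a real output. Its number of calls is denoted by $N$. It is *exact* on a class $\mathcal C$ of kernels if, for every $P\in\mathcal C$ and every starting state $s$, it stops almost surely and its output has law $\eta^*_s$.

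A sampler may depend on $\mathcal S$, $\gamma$ and $\mathcal C$, but it has access to $P$ only through calls. Our classes are given by a non-decreasing function $\Phi:[0,\infty)\to[0,\infty]$ and constants $M>0$, $\ell\in\mathbb N$, $q\in[0,1)$:

- **(B1)** $\mathbb E_s[\Phi(|R^{(0)}|)]\le1$ for all $s$.
- **(B2)** There are measures $Q_s\le P_s$ such that each $Q_s(\,\cdot\times\mathcal S)$ has a density bounded by $M$ and the following holds. *Mark* step $t$, conditionally independently, with probability $\frac{\mathrm dQ_{s'}}{\mathrm dP_{s'}}(R^{(t)},S^{(t+1)})$, where $s'=S^{(t)}$. Then the first marked step $T\ge0$ satisfies $\mathbb P_s[T\ge\ell]\le q$ for all $s$.

Let $\mathcal C(\Phi,M,\ell,q)$ be the class of kernels satisfying (A1), (B1) and (B2). Let $\mathcal C_{[0,1]}(M,\ell,q)$ be the class of kernels with rewards in $[0,1]$ satisfying (B2). Marks are used only in the analysis and are not visible to samplers.

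**Remark 2.** Consider an MDP with (A1) in which, from every state, one can reach a transition whose reward law has a non-zero absolutely continuous part. By de la Vallée-Poussin's lemma it lies in some class $\mathcal C(\Phi,M,d,q)$ with $\Phi(x)/\log x\to\infty$. If all rewards have densities bounded by $M$, then (B2) holds with $\ell=1$ and $q=0$.

If only a set of transitions has such densities and we mark these, then $T$ is the hitting time in Section 6.2 of Gerstenberg et al. (2024). Their condition $\mathbb E_s[\gamma^{-T}]<\infty$ holds for all $s$ if and only if $\ell$ and $q$ can be chosen with $q<\gamma^\ell$.

**Remark 3.** If the state process is irreducible, a call at $s$ can be emulated by waiting for the next visit to $s$. Our samplers then also run on a single observed trajectory.

## 3 Two basic tools

### 3.1 Sampling with bounded weights

We use a linear Bernoulli factory, see Keane and O'Brien (1994) and Nacu and Peres (2005), in the form of Theorem 1 of Huber (2016):

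> For $C>1$ and $\varepsilon\in(0,1)$ there is an algorithm which, for every unknown $p\le(1-\varepsilon)/C$, turns independent $p$-coins into one $Cp$-coin, using at most $9.5\,C/\varepsilon$ coins in expectation.

**Lemma 4.** *Suppose we can generate independent copies of $(W,X)$, where $0\le W\le C$ and $\mathbb E[W]\le1-\varepsilon$ for known $C>1$ and $\varepsilon\in(0,1)$. Using at most $11C/\varepsilon$ copies in expectation, we can generate $X'$ with $\mathbb P[X'\in B]=\mathbb E[W1_B(X)]$ for all measurable $B$. With the remaining probability, $X'$ is a failure symbol $\dagger$.*

**Proof.** For $U$ uniform on $(0,1)$, the event $\{CU<W\}$ is a coin with $p=\mathbb E[W]/C$. Generate a $Cp$-coin. On tails return $\dagger$. On heads draw fresh copies of $(W,X,U)$ until $CU<W$, and return that $X$. This last step uses at most $Cp\cdot p^{-1}=C$ copies in expectation. ∎

### 3.2 Empirical kernels

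For a family $Q$ of finite measures on $\mathbb R\times\mathcal S$ let $\widehat Q(\xi)$ be the matrix with entries $\int e^{i\xi r}Q_s(\mathrm dr\times\{\bar s\})$. The vector $\varphi(\xi)=[\mathbb E_se^{i\xi G}:s\in\mathcal S]$ satisfies
$$\varphi(\xi)=\Pi_n(\xi)\varphi(\gamma^n\xi),\qquad\Pi_n(\xi)=\widehat P(\xi)\widehat P(\gamma\xi)\cdots\widehat P(\gamma^{n-1}\xi).\tag{1}$$
An *empirical kernel* $K$ of size $b$ is obtained by making $b$ calls at every state $s$ and letting $K_s$ be the empirical distribution of the answers. For independent empirical kernels $K_0,K_1,\dots$ of size $b$ put
$$Y_n(\xi)=\widehat K_0(\xi)\widehat K_1(\gamma\xi)\cdots\widehat K_{n-1}(\gamma^{n-1}\xi).$$
Then $\|Y_n(\xi)\|\le1$ and $\mathbb E[Y_n(\xi)]=\Pi_n(\xi)$. The next bound is shown in Appendix A.1.

**Lemma 5.** *Assume (B2) with all $Q_s$ concentrated on $[-L,L]\times\mathcal S$. Let $b$ be a multiple of $\ell$ and $c=\ell d\,\big(1+\sqrt{2\pi(1+2L)M}\big)$. If $\gamma^b|\xi|\ge H$, then*
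$$\|\Pi_b(\xi)\|\le\mathbb E\|Y_b(\xi)\|\le\big(q+c/\sqrt b\big)^{b/\ell}.$$

## 4 Exact sampling under a tail bound

**Theorem 6.** *Let $\Phi(x)/\log x\to\infty$ as $x\to\infty$. For all $\gamma\in(0,1)$, $M>0$, $\ell\in\mathbb N$ and $q\in[0,1)$ there is a sampler that is exact on $\mathcal C=\mathcal C(\Phi,M,\ell,q)$.*

The plan is to write the return density as a series whose terms have non-negative unbiased estimators. We start from a compactness property, proved in Appendix A.2.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is a finite set $\mathcal F_\varepsilon$ of bounded probability densities with the following property. For every $P\in\mathcal C$ and $s\in\mathcal S$, some $f\in\mathcal F_\varepsilon$ satisfies $\eta^*_s\ge(1-\varepsilon)f(x)\,\mathrm dx$.*

In particular $\eta^*_s$ has a density. Fix the starting state $s$ and call this density $g$. By an *estimator* we mean a measurable function $Z(x)\ge0$ of $x\in\mathbb R$ and of the answers to a fixed finite number of calls, which is bounded and vanishes for $x$ outside a fixed bounded interval. An estimator does not depend on $P$, although its mean does.

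**Lemma 8.** *There are estimators $Z_1,Z_2,\dots$ whose means $z_k(x)=\mathbb E[Z_k(x)]$ satisfy $z_k\le g$ and $\limsup_kz_k=g$ almost everywhere, for every $P\in\mathcal C$.*

**Proof.** For $\mathbf f=[f_{\bar s}]\in\mathcal F_\varepsilon^{\mathcal S}$, the law $\mathcal T_s^{\circ n}\mathbf f$ has density $u_{n,\mathbf f}(x)=\mathbb E_s[U_{n,\mathbf f}(x)]$, where
$$U_{n,\mathbf f}(x)=\gamma^{-n}f_{S^{(n)}}\big(\gamma^{-n}(x-G_n)\big).$$
By Lemma 7 and $\mathcal T^{\circ n}\eta^*=\eta^*$, we have $g\ge(1-\varepsilon)u_{n,\mathbf f}$ for at least one $\mathbf f$. Hence
$$g\ge h_{\varepsilon,n}:=(1-\varepsilon)\min\nolimits_{\mathbf f}u_{n,\mathbf f}\quad\text{a.e.}$$

We claim that $\int h_{\varepsilon,n}\to1-\varepsilon$ as $n\to\infty$, for each fixed $P$. Let $X_{\bar s}\sim f_{\bar s}$ be independent of the process. Condition on these variables, on all states and marks, and on all rewards except $R^{(T)}$. Then $R^{(T)}$ has one of finitely many densities, namely a normalised density of some $Q_{s'}(\,\cdot\times\{\bar s\})$. Let $\omega$ be a bounded common $L^1$-modulus of continuity of these densities. The total variation distance between $\mathcal T_s^{\circ n}\mathbf f$ and $\mathcal L_s(G_n)$ is at most
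$$\mathbb P_s[T\ge n]+\mathbb E_s\big[\omega\big(\gamma^{n-T}\max\nolimits_{\bar s}|X_{\bar s}|\big)\big],$$
which tends to zero by dominated convergence. So the $L^1$-distances between the finitely many $u_{n,\mathbf f}$ tend to zero, which proves the claim.

Now simulate $m$ independent trajectories of length $n$, let $\bar U_{n,\mathbf f}$ be the average of the resulting copies of $U_{n,\mathbf f}$, and set
$$Z_{\varepsilon,n,m}(x)=(1-\varepsilon)\,1_{[-m,m]}(x)\min\nolimits_{\mathbf f}\bar U_{n,\mathbf f}(x).$$
The mean of a minimum is at most the minimum of the means, so $\mathbb E[Z_{\varepsilon,n,m}]\le h_{\varepsilon,n}\le g$. By the law of large numbers and bounded convergence, $\mathbb E[Z_{\varepsilon,n,m}]\to h_{\varepsilon,n}$ pointwise as $m\to\infty$. The supremum of these means over $\varepsilon\in\{\frac12,\frac13,\dots\}$ and $n,m\in\mathbb N$ therefore has integral one, and so equals $g$ a.e. List these estimators such that each occurs infinitely often. ∎

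The next construction is modelled on that of Keane and O'Brien (1994).

**Lemma 9.** *There are estimators $W_1,W_2,\dots$ with means $w_k$ such that, for every $P\in\mathcal C$, the sums $\sigma_k=w_1+\dots+w_k$ satisfy $\sigma_k\le(1-2^{-k})g$ and $\sigma_k\uparrow g$ almost everywhere.*

**Proof.** Put $\sigma_0=0$ and $Z'_k=(1-2^{1-k})Z_k$, with mean $y_k$. For $\sigma,y\ge0$ let $\psi_k(\sigma,y)=(y-\sigma)^+/(y+2^{-k})$. This function is continuous, takes values in $[0,1]$, and satisfies
$$(y-\sigma)^+-2^{-k}\le y\,\psi_k(\sigma,y)\le(y-\sigma)^+.\tag{2}$$

Suppose $W_1,\dots,W_{k-1}$ are defined. Let $\bar\Sigma$ and $\bar Z$ be averages of $m_k$ independent copies of $W_1+\dots+W_{k-1}$ and of $Z'_k$, respectively. By boundedness, uniform continuity and Chebyshev's inequality, we can choose $m_k$ such that
$$\big|\mathbb E\,\psi_k(\bar\Sigma(x),\bar Z(x))-\psi_k(\sigma_{k-1}(x),y_k(x))\big|\le2^{-k}\quad\text{for all $x$ and $P$}.$$
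Define $W_k=Z'_k\,\psi_k(\bar\Sigma,\bar Z)$ with a further independent copy of $Z'_k$. From (2) and $y_k\le g$ we get
$$(\sigma_{k-1}\vee y_k)-2^{-k}(1+g)\le\sigma_k\le(\sigma_{k-1}\vee y_k)+2^{-k}g.$$
Since $y_k\le(1-2^{1-k})g$, the upper bound gives $\sigma_k\le(1-2^{-k})g$ by induction. The lower bound gives $\lim\sigma_k\ge\limsup y_k=g$. ∎

**Proof of Theorem 6.** Let $p_k=\int\sigma_k\le1-2^{-k}$. Choose $m$ such that $W_1,\dots,W_k$ vanish outside $[-m,m]$, and let $(J,X)$ be uniform on $\{1,\dots,k\}\times[-m,m]$. The weight $2mk\,W_J(X)$ is bounded and has mean $p_k$. So Lemma 4 yields an experiment that returns $(j,x)$ with density $w_j(x)$, $j\le k$, and returns $\dagger$ with probability $1-p_k$.

The sampler runs through stages $k=1,2,\dots$. In stage $k$ it repeats this experiment until the result is $\dagger$ or of the form $(k,x)$. In the first case it goes to stage $k+1$, and in the second it outputs $x$.

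Given that stage $k$ is reached, the sampler moves on with probability $(1-p_k)/(1-p_{k-1})$ and outputs $x$ with density $w_k(x)/(1-p_{k-1})$. Hence stage $k$ is reached with probability $1-p_{k-1}$, which tends to zero. The output has density $\sum_kw_k=g$. ∎

## 5 A sampler of optimal cost

**Theorem 10.** *Let $\gamma_0\in(0,1)$ satisfy $q<\gamma_0^\ell$. There is a constant $C=C(d,M,\ell,q,\gamma_0)$ such that, for every $\gamma\in[\gamma_0,1)$, the sampler of Definition 13 is exact on $\mathcal C_{[0,1]}(M,\ell,q)$ and satisfies*
$$\mathbb E[N]\le C\,H\log(2H)$$
*for all kernels in this class and all starting states.*

If all rewards have densities bounded by $M$, then $q=0$ and every discount factor is covered. For general $q$, all discount factors close to one are covered.

In Sections 5.1 and 5.2, $\mathrm O$-constants depend only on $d,M,\ell,q,\gamma_0$. Fix $\alpha\in(1,2)$ with $q<\gamma_0^{\alpha\ell}$. Then fix a multiple $b$ of $\ell$ for which the bound in Lemma 5, with $L=1$, is at most $\gamma_0^{\alpha b}/2$. With $\theta=\gamma^b$ and $\Lambda=H/\theta=\mathrm O(H)$ we have
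$$\mathbb E\|Y_b(\xi)\|\le\theta^\alpha/2\quad\text{for }|\xi|\ge\Lambda.\tag{3}$$
Let $j(\xi)=\min\{j\ge0:\theta^j|\xi|<\Lambda\}$, so that $\theta^{j(\xi)}<\Lambda/|\xi|$. Split $Y_{nb}(\xi)$ into $n$ independent blocks of length $b$. Since (3) applies to the first $n\wedge j(\xi)$ of them,
$$\mathbb E\|Y_{nb}(\xi)\|\le\theta^{\alpha n}+(\Lambda/|\xi|)^\alpha.\tag{4}$$

### 5.1 Estimating the characteristic function

We need an unbiased estimate of $\varphi(\zeta)$ whose bound decays in $\zeta$ for every realisation. Amplifying the whole product (1) by one Bernoulli factory would cost a power of $|\zeta|$. Amplifying it block by block costs only a logarithm. Put
$$\beta(\zeta)=3H\Lambda\cdot\min\big\{|\zeta|/\Lambda,\ (\Lambda/|\zeta|)^\alpha\big\}.$$

**Lemma 11.** *For every $\zeta\ne0$ we can generate, with $\mathrm O(j(\zeta)+H)$ calls in expectation, a random vector $V(\zeta)$ such that*
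$$\mathbb E[V(\zeta)]=\varphi(\zeta)\qquad\text{and}\qquad\|V(\zeta)-e^{-\zeta^2/2}\mathbf 1\|\le\beta(\zeta).$$

**Proof.** We begin with a randomised telescoping sum as in Glynn and Rhee (2014). Draw $I$ with $\mathbb P[I=t]=\gamma^t/H$, $t\ge0$. Simulate $I+1$ steps from each state $s$, and let the $s$-th entry of $V_0(\zeta)$ be
$$1+H\gamma^{-I}\big(e^{i\zeta G_{I+1}}-e^{i\zeta G_I}\big).$$
Then $\mathbb E[V_0(\zeta)]=\varphi(\zeta)$ and $\|V_0(\zeta)-\mathbf 1\|\le H|\zeta|$, at an expected cost of $dH$.

For $|\xi|\ge\Lambda$, apply Lemma 4 to $W=\theta^{-\alpha}\|Y_b(\xi)\|$ and $X=Y_b(\xi)/\|Y_b(\xi)\|$. By (3) we may take $\varepsilon=1/2$. Read $0/0$ and $\dagger$ as the zero matrix. At expected cost $\mathrm O(1)$ this gives a matrix $Y'(\xi)$ with $\|Y'(\xi)\|\le1$ and $\mathbb E[Y'(\xi)]=\theta^{-\alpha}\Pi_b(\xi)$. With $j=j(\zeta)$ and independent factors, set
$$V(\zeta)=\theta^{\alpha j}\,Y'(\zeta)Y'(\theta\zeta)\cdots Y'(\theta^{j-1}\zeta)\,V_0(\theta^j\zeta).$$
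This is unbiased by (1) and has the stated cost.

If $|\zeta|<\Lambda$, then $V=V_0$ and the norm in question is at most $H|\zeta|+|\zeta|\le\beta(\zeta)$. If $|\zeta|\ge\Lambda$, then $\|V(\zeta)\|\le(\Lambda/|\zeta|)^\alpha(1+H\Lambda)$ and $e^{-\zeta^2/2}\le\zeta^{-2}\le(\Lambda/|\zeta|)^\alpha$. These two bounds add up to at most $\beta(\zeta)$. ∎

### 5.2 Window resampling

Let $k$ be a multiple of $b$ and let $\mathcal K=(K_0,\dots,K_{k-1})$ be independent empirical kernels of size $b$. Define the following functions of $\mathcal K$:
$$\rho(\xi)=\frac1{2\pi}\big(\|Y_k(\xi)\|+\gamma^{\alpha k}\big)\beta(\gamma^k\xi),\qquad\Delta=\int\rho(\xi)\,\mathrm d\xi.$$
By (4) and the substitution $\zeta=\gamma^k\xi$,
$$\mathbb E[\Delta]\le\frac{\gamma^{(\alpha-1)k}}{2\pi}\int\big(2+(\Lambda/|\zeta|)^\alpha\big)\beta(\zeta)\,\mathrm d\zeta=c_\alpha\gamma^{(\alpha-1)k}H\Lambda^2,$$
where $c_\alpha<\infty$ because $1<\alpha<2$. From now on $k$ is the smallest positive multiple of $b$ for which the right-hand side is at most $1/(8H)$. Thus
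$$k=\mathrm O(H\log(2H)),\qquad\mathbb E[\Delta]\le1/(8H).\tag{5}$$

A *hybrid trajectory* from $s$ draws step $t<k$ from $K_t$ and all later steps from fresh calls. Each $K_t$ has mean $P$ and is independent of the earlier steps, so unconditionally this is a trajectory of the MDP. Conditionally on $\mathcal K$, however, the law of $G_k$ is known to the sampler.

Let $v$ be the conditional density of $G_k+\gamma^kZ$ given $\mathcal K$, where $Z$ is an independent standard normal variable. It is a known finite mixture of normal densities.

**Lemma 12.** *Given $\mathcal K$, the return of the hybrid trajectory has a continuous density $u$. For every $x$ we can generate, with $\mathrm O(k+H)$ calls in conditional expectation, a random variable $D(x)$ such that*
$$|D(x)|\le\Delta,\qquad\mathbb E[D(x)\mid\mathcal K]=u(x)-v(x).$$

**Proof.** The conditional characteristic function of $G$ is the $s$-th entry of $Y_k(\xi)\varphi(\gamma^k\xi)$. It is integrable, since $\|\varphi(\zeta)\|\le\beta(\zeta)+e^{-\zeta^2/2}$ by Lemma 11. Draw $\xi$ from the density $\rho/\Delta$, put $\zeta=\gamma^k\xi$, generate $V(\zeta)$ from fresh calls, and set
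$$D(x)=\frac{\Delta}{2\pi\rho(\xi)}\operatorname{Re}\Big(e^{-i\xi x}\big[Y_k(\xi)\big(V(\zeta)-e^{-\zeta^2/2}\mathbf 1\big)\big]_s\Big).$$
The bound follows from Lemma 11, and the mean from Fourier inversion.

The density of $\zeta$ is at most $2\gamma^{-\alpha k}\beta/\int\beta$. For $y\ge1$ we have $\int_{|\zeta|\ge y\Lambda}\beta\le y^{1-\alpha}\int\beta$. Therefore, for $n\ge0$,
$$\mathbb P[j(\zeta)>n\mid\mathcal K]=\mathbb P[|\zeta|\ge\theta^{-n}\Lambda\mid\mathcal K]\le1\wedge2\gamma^{(\alpha-1)bn-\alpha k}.$$
Summation over $n$ gives $\mathbb E[j(\zeta)\mid\mathcal K]=\mathrm O(k+H)$. ∎

Wherever $v>\Delta$, the estimate $v+D$ of $u$ is positive and can be used for rejection. We select this region by the *window*
$$\chi(x)=1\wedge8H\,(v(x)-\Delta)^+.$$
Since $|v'|\le\gamma^{-2k}/4$ and $0\le G-G_t\le H\gamma^t$,
$$|\chi(G)-\chi(G_t)|\le e_t:=2H^2\gamma^{t-2k}.\tag{6}$$

**Definition 13 (WRS).** The *window resampling sampler* $\mathrm{WRS}(s)$ is the following recursive procedure.

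1. Draw $\mathcal K$, which determines $v$, $\Delta$ and $\chi$.
2. Draw $U$ uniform on $(0,1)$. Run a hybrid trajectory from $s$ up to time $\tau=\min\{t\ge k:|U-\chi(G_t)|>e_t\}$.
3. If $U<\chi(G_\tau)$, discard the trajectory. Repeatedly draw $X\sim v$ and a fresh $D(X)$, and accept with probability
$$\chi(X)\,\frac{v(X)+D(X)}{2v(X)}.$$
Output the first accepted $X$.
4. Otherwise output $G_\tau+\gamma^\tau\,\mathrm{WRS}(S^{(\tau)})$, using an independent recursive run.

Step 2 decides a comparison from convergent bounds, as in the series method of Devroye (1986). Step 3 uses a random acceptance probability, as in Beskos et al. (2006).

**Proof of Theorem 10.** We call one execution of steps 1–3 a *round*.

*One round.* For $t\ge k$ we have $\mathbb P[\tau>t]\le2e_t$, hence $\mathbb E[\tau]=\mathrm O(H\log(2H))$. By (6), the event $E=\{U<\chi(G_\tau)\}$ coincides with $\{U<\chi(G)\}$, where $G$ is the return of the hybrid trajectory continued forever. Thus
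$$\mathbb P[E,\ G\in B\mid\mathcal K]=\int_B\chi u,\qquad p:=\mathbb P[E\mid\mathcal K]=\int\chi u.\tag{7}$$
The acceptance probability in step 3 lies in $[0,1]$, because $\chi(X)>0$ implies $v(X)>\Delta$. By Lemma 12, a proposal is accepted and lies in $B$ with probability $\frac12\int_B\chi u$. So step 3, if entered, needs $2/p$ proposals on average and outputs a sample of density $\chi u/p$. It is entered with probability $p$, so a round makes at most two proposals in expectation. Step 1 needs $dbk$ calls. By Wald's identity, Lemma 12 and (5), a round has expected cost $\mathrm O(H\log(2H))$.

*Number of rounds.* The density $u$ vanishes outside $[0,H]$. Wherever $\chi<1$ we have $u\le v+\Delta\le2\Delta+1/(8H)$. Hence, by (5),
$$\mathbb P[E^c]=\mathbb E\int_0^H(1-\chi)u\le2H\,\mathbb E[\Delta]+\tfrac18\le\tfrac38$$
for every starting state. So the sampler stops almost surely, after at most $8/5$ rounds in expectation. This proves the cost bound.

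*Exactness.* Let $\nu_s$ be the output law. By the above,
$$\nu_s(B)=\mathbb E\int_B\chi u+\mathbb E\Big[1_{E^c}\,\nu_{S^{(\tau)}}\big(\gamma^{-\tau}(B-G_\tau)\big)\Big].\tag{8}$$
The time $\tau\ge k$ is a stopping time for the filtration generated by $\mathcal K$, $U$ and the trajectory. The event $E$ is determined at that time, and all later steps are fresh calls. By (7) and the strong Markov property, $\eta^*$ satisfies (8) as well. Subtracting the two equations gives
$$\max_s\sup_B|\nu_s(B)-\eta^*_s(B)|\le\tfrac38\max_s\sup_B|\nu_s(B)-\eta^*_s(B)|,$$
and hence $\nu=\eta^*$. ∎

**Remark 14.** Only calls are counted. We make no claim on the arithmetic cost of evaluating $v$ and $\Delta$ or of sampling from $\rho$, and we have not optimised $C$. For bounded rewards with $q\ge\gamma^\ell$, Theorem 6 provides an exact sampler, but we do not know whether its expected cost can be made finite.

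### 5.3 A matching lower bound

**Theorem 15.** *Let $d\ge2$ and $M\ge2$, and let $H$ exceed a suitable absolute constant. Suppose that, for every kernel in $\mathcal C_{[0,1]}(M,\ell,q)$ and every $s$, a sampler stops almost surely with an output law within Kolmogorov–Smirnov distance $1/20$ of $\eta^*_s$. Then $\mathbb E[N]\ge\frac15H\log H$ for some such kernel and starting state.*

**Proof.** Define $P^\varepsilon$ as follows. In state $0$ the reward is uniform on $[0,\frac12]$. Independently, the process moves to state $1$ with probability $\varepsilon$ and stays otherwise. All other states are absorbing, with rewards uniform on $[\frac12,1]$. These kernels belong to the class.

Start in state $0$. The return is distributed as $G^0+\gamma^{T'}H/2$, where $G^0$ is the return under $P^0$ and $T'$ is the entrance time of state $1$. Since $G^0$ has mean $H/4$ and variance at most $H/48$,
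$$\mathbb P\big[|G^0-H/4|\ge\sqrt H\big]\le1/48.$$
Let $n=\lfloor\log(\sqrt H/4)/\log(1/\gamma)\rfloor$ and $\varepsilon=1/n$. On $\{T'\le n\}$ we have $\gamma^{T'}H/2\ge2\sqrt H$, and $\mathbb P[T'>n]\le1/e$. So the return distribution function at $H/4+\sqrt H$ is at least $47/48$ under $P^0$ and at most $1/e+1/48$ under $P^\varepsilon$. The two output distribution functions therefore differ there by at least
$$1-\tfrac1e-\tfrac1{24}-\tfrac1{10}>0.49.$$

Couple the two runs by flagging each call independently with probability $\varepsilon$. They agree unless one of the $N$ calls of the run under $P^0$ is flagged, which has probability at most $\varepsilon\,\mathbb E[N]$. Thus $\mathbb E[N]\ge0.49\,n$ under $P^0$. The claim follows from $n\sim\frac12H\log H$. ∎

## 6 Necessity of the assumptions

### 6.1 Tails

The logarithmic moment (A1) is enough for the return to exist. It is not enough for exact sampling, even when a bound on it is known.

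**Theorem 16.** *Let $\Phi$ be finite, non-decreasing and zero on $[0,1]$. Let $M\ge1$, $\gamma\in(0,1)$ and $\mathcal C=\mathcal C(\Phi,M,\ell,q)$.*

- *(a) An exact sampler on $\mathcal C$ exists if and only if $\Phi(x)/\log x\to\infty$.*
- *(b) Every exact sampler on $\mathcal C$ has $\mathbb E[N]=\infty$ for the kernel $P^0$ in which all states are absorbing and all rewards are uniform on $[0,1]$.*

**Proof.** Sufficiency in (a) is Theorem 6. Now take an exact sampler on $\mathcal C$. For $L\ge2$ and $\varepsilon\in(0,1)$ with $\varepsilon\Phi(L)\le1$, modify $P^0$ by replacing each reward, with probability $\varepsilon$, by a uniform variable on $[L-1,L]$. The modified kernel is in $\mathcal C$. Let
$$n(L)=\#\{t\ge0:\gamma^t(L-1)>H\}\sim\log L/\log(1/\gamma).$$

The modified return exceeds $H$ whenever one of its first $n(L)$ rewards is replaced. On the other hand, the output under $P^0$ is at most $H$ almost surely, and the coupled run under the modified kernel has the same output unless one of the first $N$ answers is replaced. Exactness thus gives
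$$\mathbb E\big[(1-\varepsilon)^N\big]\le(1-\varepsilon)^{n(L)},\tag{9}$$
where $N$ refers to $P^0$. By Jensen's inequality, $\mathbb E[N]\ge n(L)$ for every $L$. This is (b).

If $\Phi(x)/\log x\not\to\infty$, there are $c>0$ and $L_i\to\infty$ with $\Phi(L_i)\le c\log L_i$. Take $\varepsilon_i=1/(c\log L_i)$. The left-hand side of (9) tends to $1$, as $N$ is finite. The right-hand side tends to $\exp(-1/(c\log(1/\gamma)))<1$. This contradiction completes (a). ∎

### 6.2 Distance from singularity

Now let $d=1$, so that a kernel is just a reward law. A class $\mathcal D$ of probability densities on $[0,1)$ is *rearrangement invariant* if, along with $f$, it contains every density whose values have the same distribution under Lebesgue measure. Balls in $L^p$ and entropy bounds are examples. The following is proved in Appendix A.3.

**Theorem 17.** *Let $\mathcal D\neq\emptyset$ be rearrangement invariant and $\gamma\in(0,1)$. An exact sampler on $\mathcal D$ exists if and only if*
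$$\inf_{f\in\mathcal D}\int_0^1(f\wedge1)\,\mathrm dx>0.$$

**Example 1.** No sampler is exact for all $C^\infty$ reward densities on $[0,1]$, although each of them is bounded. Thus the constant in (B2) has to be known in advance. Likewise, for no $\gamma$ is there a sampler that is exact for all coin tossing rewards $(1-p)\delta_0+p\delta_1$ with $p\in(0,1)$. Both claims are verified at the end of Appendix A.3.

## Appendix A

### A.1 Proof of Lemma 5

The points $\xi_j=\gamma^j\xi$, $0\le j<b$, are at least $1$ apart, because $(1-\gamma)\gamma^j|\xi|\ge1$. We use Gallagher's (1967) large sieve argument. Let $f\in L^2$ be supported on $[-L,L]$, with Fourier transform $F$. Then $|F(\xi_j)|^2$ is at most the integral of $|F|^2+2|FF'|$ over the unit interval centred at $\xi_j$. By Cauchy–Schwarz and Plancherel,
$$\sum\nolimits_j|F(\xi_j)|^2\le2\pi(1+2L)\|f\|_2^2.$$
The densities $f_{s\bar s}$ of $Q_s(\,\cdot\times\{\bar s\})$ satisfy $\sum_{s,\bar s}\|f_{s\bar s}\|_2^2\le dM$. Hence $\sum_j\|\widehat Q(\xi_j)\|^2\le2\pi(1+2L)d^2M$, and
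$$\frac1b\sum\nolimits_j\|\widehat Q(\xi_j)\|\le d\sqrt{2\pi(1+2L)M/b}.\tag{10}$$
The $(s,\bar s)$ entry of $\widehat K_j(\xi_j)$ has variance at most $P_s(\mathbb R\times\{\bar s\})/b$. So $\mathbb E\|\widehat K_j(\xi_j)-\widehat P(\xi_j)\|\le d/\sqrt b$.

Let $Q'=P-Q$ and let $J$ consist of $\ell$ consecutive indices. By (B2),
$$\Big\|\prod_{j\in J}\widehat{Q'}(\xi_j)\Big\|\le\big\|\widehat{Q'}(0)^\ell\big\|\le q.$$
The matrices $\widehat{Q'}(\xi_j)$ and $\widehat K_j(\xi_j)$ have norm at most one. Exchanging them one at a time gives
$$\mathbb E\Big\|\prod_{j\in J}\widehat K_j(\xi_j)\Big\|\le q+\sum_{j\in J}\|\widehat Q(\xi_j)\|+\frac{\ell d}{\sqrt b}.$$
Now $Y_b(\xi)$ is a product of $b/\ell$ independent groups of this form. By (10), the average of their bounds is at most $q+c/\sqrt b$. The inequality of arithmetic and geometric means gives the second inequality of the lemma. The first is Jensen's inequality. ∎

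### A.2 Proof of Lemma 7

All bounds below are uniform over $P\in\mathcal C$ and $s\in\mathcal S$.

*Tightness.* Let $\lambda=\frac12\log(1/\gamma)$. For large $L$,
$$\sum_t\mathbb P_s\big[|R^{(t)}|>L\gamma^{-t/2}\big]\le\sum_{s'}\mathbb E_{s'}\big[(1+\lambda^{-1}\log|R^{(0)}|)1_{\{|R^{(0)}|>L\}}\big]\le d\sup_{x>L}\frac{1+\lambda^{-1}\log x}{\Phi(x)}.$$
This tends to zero as $L\to\infty$. If none of the events on the left occurs, then $|G|\le L/(1-\sqrt\gamma)$. So there is $L'$ with $\mathbb P_s[|G|>L']\le\varepsilon/3$.

*Decay of $\varphi$.* Choose $L$ with $\mathbb P_s[|R^{(0)}|>L]\le(1-q)/(2\ell)$, and restrict $Q$ to $[-L,L]\times\mathcal S$. Then (B2) still holds with $q'=(1+q)/2$ in place of $q$. Let
$$\delta(z)=\sup_{P\in\mathcal C}\ \sup_{|\xi|\ge z}\|\varphi(\xi)\|.$$
By (1) and Lemma 5, $\delta(\gamma^{-b}H)\le(q'+c/\sqrt b)^{b/\ell}$ for all multiples $b$ of $\ell$. Hence $\delta(z)\to0$ as $z\to\infty$.

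*Equicontinuous minorants.* Let $T_2$ be the second marked step. Since $\mathbb P_s[T_2\ge2n\ell]\le2(q')^n$, there is $m$ with $\mathbb P_s[T_2\ge m]\le\varepsilon/3$. Consider the measure $\nu=\mathbb P_s[G\in\cdot\,,\ T_2<m]\le\eta^*_s$. Splitting according to the first two marked steps bounds its Fourier transform by
$$|\widehat\nu(\xi)|\le\sum_{t<t'<m}\|\widehat Q(\gamma^t\xi)\|\,\|\widehat Q(\gamma^{t'}\xi)\|\,\|\varphi(\gamma^{t'+1}\xi)\|.$$
Plancherel's identity gives $\int\|\widehat Q\|^2\le2\pi d^2M$. By Cauchy–Schwarz, for all $z\ge0$,
$$\int_{|\xi|\ge z}|\widehat\nu(\xi)|\,\mathrm d\xi\le2\pi C'\delta(\gamma^mz),\qquad C'=d^2Mm^2\gamma^{-m}.$$
By Fourier inversion, $\nu$ has a density $h\le C'$ which satisfies
$$|h(x)-h(y)|\le C'\big(z|x-y|+2\delta(\gamma^mz)\big)\quad\text{for all }z\ge0.$$
So these densities are uniformly bounded and uniformly equicontinuous.

*Discretisation.* Divide $[-L',L']$ into $n$ equal cells. On each cell replace $h$ by its infimum, rounded down to a multiple of $1/n$, and replace $h$ by zero outside $[-L',L']$. For a sufficiently large $n$, independent of $P$ and $s$, the resulting step function $h'\le h$ has integral at least $1-\varepsilon$. Only finitely many $h'$ can occur. Their normalisations form $\mathcal F_\varepsilon$. ∎

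### A.3 Proof of Theorem 17

Write $\eta(\mu)$ for the return law belonging to a reward law $\mu$ on $[0,1]$. The map $\mu\mapsto\eta(\mu)$ is weakly continuous, since $|G-G_n|\le H\gamma^n$.

**Lemma 18.** *Let $x_1,\dots,x_m\in[0,1]$ be distinct, with $m\ge2$, and let $n\in\mathbb N$. Suppose a finite measure $\Gamma$ satisfies $(\min_iw_i)^n\,\Gamma\le\eta(\sum_iw_i\delta_{x_i})$ for all positive probability vectors $w$. Then $\Gamma=0$.*

**Proof.** Let $C_t$ be the compact set of all sums $\sum_j\gamma^jx_{i_j}$ in which at most $n$ of the indices $i_0,\dots,i_{t-1}$ differ from $1$. Taking $w_2=\dots=w_m=\varepsilon\le1/m$ gives
$$\varepsilon^n\,\Gamma(\mathbb R\setminus C_t)\le\binom t{n+1}(m\varepsilon)^{n+1}.$$
Letting $\varepsilon\to0$ shows that $\Gamma$ is concentrated on $\bigcap_tC_t$. By compactness of the space of index sequences, each point of this intersection arises from a sequence with at most $n$ indices different from $1$. So the intersection is countable.

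By a theorem of Lévy (1931), a convergent series of independent random variables has no atoms if the product of the largest point masses of its terms is zero. Thus $\eta(\frac1m\sum_i\delta_{x_i})$ has no atoms, and neither has $\Gamma$. Hence $\Gamma=0$. ∎

**Proof of Theorem 17.** If the infimum is $\kappa>0$, apply Theorem 6 with $Q=(f\wedge1)\,\mathrm dx$, $M=\ell=1$, $q=1-\kappa$ and $\Phi(x)=x$.

Conversely, suppose the infimum is zero and an exact sampler exists. Fix $n\ge2$. For $r\in[0,1]^n$ let $\Gamma(r,B)$ be the probability that, when the answers are $r_1,\dots,r_n$, the sampler stops after at most $n$ calls with an output in $B$. Exactness implies
$$\int\Gamma(r,\cdot)\,\mu^{\otimes n}(\mathrm dr)\le\eta(\mu)\tag{11}$$
whenever $\mu$ has a density in $\mathcal D$. To pass to limits, we test (11) against non-negative continuous functions of compact support.

*Step 1: (11) holds for all step densities.* Divide $[0,1)$ into equal cells $I_1,\dots,I_m$, and let $h$ be the step density with cell masses $w_1,\dots,w_m$. Take $f\in\mathcal D$ with $\int(f\wedge1)\le\delta\le1/m$. The set $\{f>1\}$ has Lebesgue measure at most $\delta$ and $f$-mass at least $1-\delta$. Cut it into pieces with $f$-masses proportional to the $w_i$. Enlarge these pieces to a partition $E_1,\dots,E_m$ of $[0,1)$ into sets of measure $1/m$.

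Let $f_i$ be the decreasing rearrangement of $f|_{E_i}$ on $[0,1/m)$, extended periodically. For $j\in\mathbb N$ put $f^{(j)}(x)=f_i(jx)$ for $x\in I_i$. Then $f^{(j)}\in\mathcal D$.

Fejér's lemma states that $\int A(r)F(jr)\,\mathrm dr\to\bar F\int A(r)\,\mathrm dr$ if $A$ is bounded and measurable with bounded support, and $F$ is locally integrable and periodic with mean $\bar F$. Apply it on each product of cells and use the weak continuity of $\eta$. This shows that (11) holds for the step density with cell masses $\int_{E_i}f\ge(1-\delta)w_i$. Letting $\delta\to0$ gives (11) for $h$.

*Step 2: passing to atoms.* Almost every $r$ has distinct coordinates. Also, for almost every $r$, the averages of $\Gamma(\cdot,\psi)$ over the dyadic cubes containing $r$ converge to $\Gamma(r,\psi)$ for all test functions $\psi$. This follows from martingale convergence, applied to a countable dense set of test functions. Fix such an $r$ and a positive probability vector $w$ of length $n$.

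Apply (11) to the step density that gives mass $w_i$ to the dyadic cell of length $2^{-j}$ containing $r_i$. On the left keep only the cube containing $r$, and let $j\to\infty$. We obtain
$$w_1\cdots w_n\,\Gamma(r,\cdot)\le\eta\Big(\sum\nolimits_iw_i\delta_{r_i}\Big).$$
Lemma 18 yields $\Gamma(r,\cdot)=0$ for almost every $r$. As $n$ was arbitrary, the sampler almost surely never stops when the reward has a density. This is a contradiction. ∎

For Example 1, note that (11) is preserved under $L^1$-limits of densities. It therefore passes from smooth densities to step densities, and Step 2 applies. For coin tossing rewards, (11) directly gives the hypothesis of Lemma 18 for $\Gamma(r,\cdot)$, for every $r\in\{0,1\}^n$.
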